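# GENERIC DISCOUNTED QUEUEING AND INVENTORY PROBLEMS WITH LINEAR HOLDING COSTS HAVE FINITE EXACT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discounted Markov decision processes whose state consists of $d$ unbounded queue lengths and a finite mode. Actions are finite in number, holding costs are linear, and jumps are bounded below and have finite mean. The other data depend on the queue lengths only up to a fixed level. We assume that no two actions tie in immediate reward or, if there are no action rewards, in the drift of the holding cost. No monotonicity, convexity or stability is assumed.

For all but countably many discount factors, the optimal decision rule is shown to be unique and to depend on the queue lengths $x_i$ only through $\min(x_i,N)$, for some finite $N$. Successive approximations produces this rule, with a certificate of optimality, in finitely many steps. Howard's routine also terminates. For discount factors in $(0,1-1/H]$ outside a set of measure $\eta$, both $N$ and the number of steps are bounded by a polynomial in $H$, $\log(1/\eta)$ and the size of the model. The degree depends only on $d$.

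The qualitative results extend to Markov renewal decision processes under continuity and analyticity conditions. They cover preemptive scheduling of Markovian multiclass networks, with or without abandonment, whose $c\mu$-type indices at each station are distinct and nonzero. An example shows that neither the condition on ties nor the exceptional set can be removed.

## 1. Introduction

A discounted decision process with finitely many states and actions has a finite solution. Howard's improvement routine [13] stops at an optimal rule. That rule is a piecewise constant function of the discount factor (Blackwell [4], Smallwood [21]), and successive approximations identifies it after finitely many steps (Shapiro [20]).

Queueing and inventory problems have infinitely many states and unbounded rewards. Harrison [10] showed that a first moment condition gives them a stationary optimal policy and makes successive approximations converge uniformly. Lippman [17] and van Nunen and Wessels [23] enlarged the class of admissible rewards. This theory does not recover a finite solution. The optimal rule is an infinite table, which general methods such as truncation [8] and the countable simplex method [15] approach only in the limit. In numerical work one still cuts off the buffers and stops at a tolerance, as in [2].

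Finite descriptions of optimal rules have been found one model at a time. Static priorities are optimal for a single multiclass server [11]. The results closest to ours concern two queues. Xu and Chen [24] showed that the discounted switching curve in Hajek's routing problem [9] has a finite asymptote when the two holding costs differ, and none when they are equal. Koole [14] studied a server with switching costs by letting one queue tend to infinity.

For the ruin problem of a one-dimensional controlled walk, Berger, Kapur, Schulman and Vazirani [3] gave conditions under which an optimal rule is eventually constant, and showed that this can fail. Ajdarów, Main, Novotný and Randour [1] study finitely described rules for one-counter processes as a restricted class. Exact problems for those processes are at least as hard as the positivity problem for linear recurrences [19]. Control of closed networks is EXP-complete when the number of queues is part of the input [18].

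This paper shows that finite solvability is nevertheless typical, for any number of queues. Section 2 treats discrete-time models with linear holding costs whose dynamics are homogeneous away from the boundary. We assume that different actions have different immediate rewards. Then, for all but countably many discount factors, the optimal rule is unique and does not distinguish between queue lengths above some level. In particular, switching curves are eventually parallel to the axes. Both classical algorithms find the exact rule, in all states at once, after finitely many steps. We know of no earlier result of this kind for general networks.

The argument runs as follows. Subtracting a linear function makes the rewards bounded; this is the idea of section 4 of [10]. We then allow queues to be infinite, which makes the state space compact. It remains to exclude ties between optimal actions. With finitely many states one does this by analyticity in the discount factor, but here there are uncountably many rules to consider. We therefore use induction on the number of finite queues. If there are no ties when at most $k-1$ queues are finite, then every optimal rule has a finite description when at most $k$ are finite. Only countably many rules have such a description, so analyticity applies and the induction continues. The passage through faces at infinity recalls the analysis of uncontrolled walks in [7].

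Section 3 extends the qualitative results to Markov renewal processes. Section 4 returns to discrete time and makes the induction quantitative. For a fixed number of queues and bounded jumps, a random perturbation of the discount factor $\beta$ makes the expected work of exact solution polynomial in $1/(1-\beta)$ and the size of the model. The perturbation may be exponentially small. Section 5 gives applications and an example that marks the limits of the results.

## 2. Discrete-Time Processes with Linear Holding Costs

Let $M$ be a finite set of modes, let $d\ge1$, and let $S=M\times\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. In state $s=(m,x)$ an action $a$ is chosen from a nonempty subset $A_s$ of a finite set $A$. The reward is
$$r(s,a)=c(s,a)-h\cdot x,$$
where $h\in\mathbb R^d$. The next state is $(m',x+\Delta)$, with $(m',\Delta)$ random. We write $s\wedge N$ for the state obtained by replacing each $x_i$ with $\min(x_i,N)$.

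**Assumptions:**

(i) There is an integer $K\ge1$ such that $A_s$, $c(s,a)$ and the law of $(m',\Delta)$ depend on $s$ only through $s\wedge K$. Moreover $\Delta_i\ge-\min(x_i,K)$ for each $i$.

(ii) $\Delta$ has finite mean for every $s$ and $a$. We put $\delta(s,a)=h\cdot E\Delta$.

(iii) Either $c(s,\cdot)$ is one-to-one on $A_s$ for every $s$, or $c\equiv0$ and $\delta(s,\cdot)$ is one-to-one on $A_s$ for every $s$.

Assumptions (i) and (ii) imply those of section 4 of [10]. Assumption (iii) can always be arranged by an arbitrarily small change in $c$.

Policies may be randomized and history dependent. For $0<\beta<1$ the return of a policy $\pi$ is $V_\beta(\pi)=\sum_{n\ge0}\beta^nE^\pi r(s_n,a_n)$, a function of the initial state. A decision rule $f$ is *optimal* if using it at every step maximizes the return from every initial state. A rule has *level* $N$ if $f(s)$ depends only on $s\wedge N$. It is of *finite type* if it has some finite level.

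Put
$$u_\beta=(1-\beta)c-\beta\delta,\qquad U_\beta(\pi)=\sum_{n\ge0}\beta^nE^\pi u_\beta(s_n,a_n).$$

**Lemma 1:** For every policy and every $s=(m,x)$, the series $V_\beta(\pi)(s)$ converges absolutely, and
$$(1-\beta)V_\beta(\pi)(s)=-h\cdot x+U_\beta(\pi)(s).$$

**Proof:** There are only finitely many laws of $\Delta$, so $E|h\cdot x_n|$ grows at most linearly in $n$. Also $E\,h\cdot x_n=h\cdot x+\sum_{j<n}E\,\delta(s_j,a_j)$. Multiply by $(1-\beta)\beta^n$ and sum over $n$. Q.E.D.

If $c\equiv0$, replacing $c$ by $-\delta$ changes $u_\beta$ from $-\beta\delta$ to $-\delta$. This affects neither the optimal rules nor the rules generated by the algorithms below. We therefore assume the first alternative in (iii). We also scale the rewards so that $|c|\le1$ and $|\delta|\le1$, whence $|u_\beta|\le1$. After these changes, let $\sigma>0$ be the least of $1$ and the numbers $|c(s,a)-c(s,b)|$ with $a\ne b$ in $A_s$.

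We now extend the process to
$$\bar S=M\times(\mathbb N\cup\{\infty\})^d.$$
The actions, the reward $u_\beta$ and the law of $(m',\Delta)$ at $s$ are those at $s\wedge K$, and infinite coordinates remain infinite. Let $S_k$ be the set of states with at most $k$ finite coordinates. Then $S_0$ is finite and $S_d=\bar S$. The process cannot leave $S$ or any $S_k$.

The extended process has bounded rewards, so the following facts hold [5]. The optimal return $U_\beta$ is the unique bounded fixed point of the contraction
$$TU(s)=\max_{a\in A_s}\Big[u_\beta(s,a)+\beta\sum_tp(t|s,a)U(t)\Big],$$
where $p$ is the transition law. Let $Q_\beta(s,a)$ be the bracket evaluated at $U=U_\beta$. This is the best return among policies that begin with $a$. A rule is optimal if and only if it maximizes $Q_\beta(s,\cdot)$ at every state. By Lemma 1, the optimal rules of the original problem are the restrictions to $S$ of the optimal rules on $\bar S$.

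The *gap* at $s$ is the largest of the numbers $Q_\beta(s,a)$ minus the second largest, counted with multiplicity. It is defined to be $1$ if there is only one action. Let $g_k(\beta)$ be the infimum of the gaps over $S_k$, and put $g_{-1}=1$. Changing every $Q_\beta(s,a)$ by at most $\varepsilon$ changes a gap by at most $2\varepsilon$.

Successive approximations computes
$$U^0=0,\qquad Q^n(s,a)=u_\beta(s,a)+\beta\sum_tp(t|s,a)U^{n-1}(t),\qquad U^n(s)=\max_aQ^n(s,a).$$
In terms of the original rewards, this is the usual iteration started from $-h\cdot x/(1-\beta)$.

**Lemma 2:** For $n\ge1$, $Q^n(s,a)$ depends on $s$ only through $s\wedge nK$, and
$$|Q^n(s,a)-Q_\beta(s,a)|\le\beta^n/(1-\beta).$$

**Proof:** The inequality follows from $|U_\beta|\le1/(1-\beta)$ and the contraction property. The first assertion holds for $n=1$ by (i). If $s\wedge(n+1)K=t\wedge(n+1)K$, the two states have the same actions, rewards and laws of $(m',\Delta)$. Since $\Delta_i\ge-K$, equal jumps take them to states with the same truncation at $nK$. The assertion follows by induction. Q.E.D.

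For $N\ge K$, let $C_k(N)$ be the set of states in $S_k$ all of whose finite coordinates are less than $N$. Listing the finite coordinates and their values shows that
$$|C_k(N)|\le|M|(dN+1)^k. \tag{1}$$
Let $s^N$ be obtained from $s$ by replacing each coordinate that is at least $N$ with $\infty$. A rule on $S_k$ has level $N$ exactly when $f(s)=f(s^N)$ throughout $S_k$. It is then determined by its values on $C_k(N)$.

Write $Q^f_\beta(s,a)$ for the return, under the rewards $u_\beta$, from using $a$ first and $f$ thereafter. Let $\mathcal F_k(N)$ be the family of functions
$$F(\beta)=Q^f_\beta(s,a)-Q^f_\beta(s,b),$$
where $f$ is a rule of level $N$ on $S_k$, $s\in C_k(N)$, and $a\ne b$ belong to $A_s$. If $|C_k(N)|\le t$, then
$$|\mathcal F_k(N)|\le t\,|A|^{t+2}. \tag{2}$$

**Lemma 3:**

a) Each $F\in\mathcal F_k(N)$ is a power series with coefficients of absolute value at most $6$, and $|F(0)|\ge\sigma$.

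b) $Q_\beta(s,a)$ is continuous in $\beta$, uniformly in $s$ and $a$. Hence each $g_k$ is continuous.

**Proof:** Fix a policy and an initial state. Let $c_n$ and $\delta_n$ be the expectations of $c(s_n,a_n)$ and $\delta(s_n,a_n)$, with $c_{-1}=\delta_{-1}=0$. The return is
$$\sum_{n\ge0}(c_n-c_{n-1}-\delta_{n-1})\beta^n.$$
Its coefficients have absolute value at most $3$, and its constant term is $c_0$. This proves (a). Taking suprema over policies gives
$$|Q_\beta-Q_\alpha|\le3\,\big|(1-\beta)^{-1}-(1-\alpha)^{-1}\big|,$$
which proves (b). Q.E.D.

The next lemma is the inductive step. It does not use (iii).

**Lemma 4:** Let $0\le k\le d$ and $0<\varepsilon\le\min(1,g_{k-1}(\beta))$. Suppose $8\beta^n/(1-\beta)\le\varepsilon$, and put $N=nK$. Then every optimal rule has level $N$ on $S_k$, and
$$g_k(\beta)\ge\min\Big\{\varepsilon/2,\ \min_{F\in\mathcal F_k(N)}|F(\beta)|\Big\}.$$

**Proof:** Let $s\in S_k\setminus C_k(N)$. Some finite coordinate of $s$ is at least $N$, so $k\ge1$ and $s^N\in S_{k-1}$. The gap at $s^N$ is therefore at least $\varepsilon$. Since $s\wedge N=s^N\wedge N$, Lemma 2 gives
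$$|Q_\beta(s,a)-Q_\beta(s^N,a)|\le2\beta^n/(1-\beta)\le\varepsilon/4.$$
Thus the gap at $s$ is at least $\varepsilon/2$, and $s$ and $s^N$ have the same unique optimal action. For $s\in C_k(N)$ we have $s^N=s$. Hence every optimal rule $f$ has level $N$ on $S_k$.

Because the process cannot leave $S_k$, the values $Q_\beta=Q^f_\beta$ on $S_k$ involve only the restriction of $f$ to $S_k$. So at any state of $C_k(N)$ with two or more actions, the gap equals $|F(\beta)|$ for some $F\in\mathcal F_k(N)$. Q.E.D.

Let $Z_k=\{\beta\in(0,1):g_k(\beta)=0\}$, so that $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_d$.

**Theorem 5:** Assume (i)–(iii).

a) Each $Z_k$ is countable and closed in $(0,1)$, and $Z_0$ is finite.

b) If $\beta\notin Z_{d-1}$, every optimal rule is of finite type.

c) If $\beta\notin Z_d$, there is exactly one optimal rule $f_\beta$. It is of finite type, and it is the same throughout each component interval of $(0,1)\setminus Z_d$.

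**Proof:** The sets are closed by Lemma 3(b). A point outside $Z_{k-1}$ has a compact neighborhood $J\subset(0,1)$ on which the hypotheses of Lemma 4 hold with a single $\varepsilon$ and a single $n$. Every point of $Z_k\cap J$ is then a zero of a member of the finite family $\mathcal F_k(nK)$. By Lemma 3(a), these functions are analytic in the unit disc and not identically zero. Hence $Z_k\cap J$ is finite.

Countably many such neighborhoods cover the complement of $Z_{k-1}$, so $Z_k$ is countable by induction. For $k=0$ the family does not depend on $N$. It consists of rational functions, because $S_0$ is finite. Thus $Z_0$ is finite, and (a) is proved.

Part (b) is Lemma 4 with $k=d$. If $g_d(\beta)>0$, the maximizing action is unique at every state. By Lemma 3(b), the same actions are maximizing for all nearby discount factors. This proves (c). Q.E.D.

In particular, with one queue there are only finitely many discount factors at which an optimal rule can fail to be of finite type.

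We turn to computation. By Lemma 2, $Q^n$ is a finite table indexed by the states in $M\times\{0,\dots,nK\}^d$ and their actions. Say that $Q^n$ *passes the test* if, at each of these states, one entry exceeds all the others by more than $2\beta^n/(1-\beta)$. Howard's routine starts from any rule $f_0$ and chooses $f_{j+1}(s)$ to maximize $Q_\beta^{f_j}(s,\cdot)$. By Lemma 1, it generates the same rules when applied to the original rewards.

**Theorem 6:** If some $Q^n$ passes the test, then $g_d(\beta)>0$ and the rule that maximizes $Q^n$ is optimal. Conversely, suppose $g=g_d(\beta)>0$, and let $n\ge1$ satisfy $4\beta^n/(1-\beta)<g$.

a) $Q^n$ passes the test. Hence the optimal rule $f_\beta$ has level $nK$.

b) Howard's routine gives $f_n=f_\beta$ from every initial rule.

c) Suppose the data are changed so that each $u_\beta(s,a)$ moves by at most $\varepsilon$, and each transition law by at most $\varepsilon$ in the $\ell^1$ norm. If $\varepsilon<g(1-\beta)^2/2$, then $f_\beta$ remains the unique optimal rule.

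**Proof:** The first assertion and (a) follow from Lemma 2 and the finiteness of the table.

Let $W_j$ be the return of $f_j$. The improvement step gives $W_{j+1}\ge TW_j$, so $0\le U_\beta-W_j\le2\beta^j/(1-\beta)$. Therefore
$$0\le Q_\beta-Q_\beta^{f_{n-1}}\le2\beta^n/(1-\beta)<g,$$
which proves (b).

For (c), let $D$ be the supremum of the absolute changes in $Q_\beta$. Subtracting the two optimality equations gives $D\le\varepsilon+\beta D+\beta\varepsilon/(1-\beta)$. Thus $D\le\varepsilon/(1-\beta)^2<g/2$. Q.E.D.

The test requires no advance knowledge of the gap or the level. It is eventually passed precisely when $\beta\notin Z_d$.

## 3. Markov Renewal Decision Processes

We now allow random transition times, unbounded downward jumps and coordinates of either sign. Let $S=M\times X_1\times\dots\times X_d$, where each $X_i$ is $\mathbb N$ or $\mathbb Z$. Form $\bar S$ by adjoining $+\infty$ to each factor $\mathbb N$ and $\pm\infty$ to each factor $\mathbb Z$. In the product topology, $\bar S$ is countable, compact and metrizable.

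Define $S_k$ as before. It is closed, and each point with exactly $k$ finite coordinates is isolated in $S_k$. A rule is of finite type if it depends only on the mode and on the coordinates truncated to some interval $[-N,N]$. By compactness, a rule on $S_k$ is of finite type if and only if it is continuous.

Decisions are made at times $0=T_0<T_1<\cdots$. A state and an action determine the joint law of the sojourn time $\tau$ and the next state $s'$. Rewards are discounted at interest rate $\gamma>0$, and $V_\gamma(\pi)$ denotes the return.

**Assumptions:**

(i)′ The action sets and the law of motion extend to $\bar S$ in such a way that $A_s$ is locally constant and the law of $(\tau,s')$ on $(0,\infty)\times\bar S$ is weakly continuous in $s$. The process cannot leave $S$ or any $S_k$.

(ii)′ For every policy, $V_\gamma(\pi)=\Phi_\gamma+\kappa_\gamma U_\gamma(\pi)$ on $S$. Here the function $\Phi_\gamma$ and the constant $\kappa_\gamma>0$ do not depend on $\pi$, and
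$$U_\gamma(\pi)=\sum_{n\ge0}E^\pi e^{-\gamma T_n}u_\gamma(s_n,a_n).$$
The function $u_\gamma(s,a)$ is continuous in $s\in\bar S$ and analytic in $\operatorname{Re}\gamma>0$. For each $\gamma_0>0$ it is bounded, uniformly in $s$ and $a$, on $\operatorname{Re}\gamma\ge\gamma_0$.

(iii)′ The limit $u_\infty(s,a)=\lim_{\gamma\to+\infty}u_\gamma(s,a)$ exists, and $u_\infty(s,\cdot)$ is one-to-one on $A_s$ for every $s\in\bar S$.

Put $b(\gamma)=\max_{s,a}Ee^{-\gamma\tau}$. By (i)′ and compactness, $b(\gamma)<1$. By Dini's theorem, $b(\gamma)\to0$ as $\gamma\to\infty$.

We first show how holding costs lead to (ii)′. Suppose that an action earns a lump sum $c(s,a)$, after which cost accrues at rate $\varphi(x(t))+q(s,a)$ during the sojourn. Here $x(t)$ is the vector of queue lengths $t$ time units after the decision, and $x(\tau)$ is that of the next state. Assume that $c$ and $q$ extend continuously to $\bar S$. For $s=(m,x)\in S$ put
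$$D(t|s,a)=E\big[\varphi(x(t\wedge\tau))-\varphi(x)\big]+q(s,a)P(\tau>t).$$

**Lemma 7:** Assume (i)′. Suppose that $E|\varphi(x(t\wedge\tau))-\varphi(x)|\le C$ for all $t$, $s\in S$ and $a$, and that $D(t|\cdot,a)$ extends continuously to $\bar S$ for each $t$. Then (ii)′ holds with $\Phi_\gamma=-\varphi/\gamma$, $\kappa_\gamma=1$ and
$$u_\gamma(s,a)=c(s,a)-\int_0^\infty e^{-\gamma t}D(t|s,a)\,dt.$$
Moreover $u_\infty=c$.

**Proof:** Let $r_\gamma(s,a)$ be the expected discounted reward of one sojourn. Splitting the integral at $\tau$ gives
$$u_\gamma(s,a)=r_\gamma(s,a)+Ee^{-\gamma\tau}\Phi_\gamma(s')-\Phi_\gamma(s).$$
By Fatou's lemma, $E|\varphi(x(\tau))-\varphi(x)|\le C$. So the numbers $y_n=Ee^{-\gamma T_n}|\varphi(x_n)|$ satisfy $y_{n+1}\le b(\gamma)y_n+Cb(\gamma)^n$, and they are summable. Summing the displayed identity along the process gives the formula for $V_\gamma$. The stated properties of $u_\gamma$ follow by dominated convergence, since $D$ is bounded. Q.E.D.

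The bound in Lemma 7 is on absolute increments. This excludes the divergence exhibited in section 5 of [10].

**Theorem 8:** Assume (i)′–(iii)′. For all but countably many $\gamma>0$, there is exactly one optimal rule, and it is of finite type. For each such $\gamma$, Howard's routine reaches this rule in finitely many iterations from every initial rule. So do the maximizing rules of successive approximations for the rewards $u_\gamma$, started from any bounded function.

**Proof:** For the rewards $u_\gamma$, the optimal return operator is a contraction of modulus $b(\gamma)$ on the bounded functions. The optimal rules are those that maximize the corresponding $Q_\gamma(s,\cdot)$ at every state [6]. By (i)′ and (ii)′ the operator preserves continuity, so $Q_\gamma(\cdot,a)$ is continuous.

For a fixed rule $f$, the series defining $Q^f_\gamma(s,a)$ has analytic terms. On $\operatorname{Re}\gamma\ge\gamma_0$, its $n$th term is bounded by a constant times $b(\operatorname{Re}\gamma)^n$. Hence $Q^f_\gamma(s,a)$ is analytic in the right half-plane and tends to $u_\infty(s,a)$ as $\gamma\to+\infty$. By (iii)′, a difference $Q^f_\gamma(s,a)-Q^f_\gamma(s,a')$ with $a\ne a'$ has only countably many zeros.

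Let $Z$ be the set of all positive zeros obtained in this way, for all $k$, all rules $f$ of finite type on $S_k$, and all $s\in S_k$. Then $Z$ is countable.

Fix $\gamma\notin Z$ and an optimal rule $f$. We show by induction on $k$ that $f$ is continuous on $S_k$ and that the maximizing action is unique there. At a point of $S_{k-1}$, uniqueness and the continuity of $Q_\gamma$ make $f$ continuous. Every other point of $S_k$ is isolated in $S_k$. Thus $f$ is continuous on $S_k$, and so of finite type there. Since $Q_\gamma=Q^f_\gamma$ and $\gamma\notin Z$, there are no ties on $S_k$. This completes the induction.

The gap is now a positive continuous function on $\bar S$, so it has a positive minimum. Under either algorithm the action values converge uniformly to $Q_\gamma$, at rate $b(\gamma)$, as in Theorem 6. Their maximizers therefore agree with $f$ after finitely many iterations. Q.E.D.

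## 4. Polynomial Bounds for Discrete-Time Processes

We return to the setting and normalization of section 2. To bound the level and the number of iterations we need a lower bound on the gap. Lemma 4 reduces this to bounding the set on which a power series is small. The following estimate is of Cartan's type (see [16]). We include a proof to make the constants explicit.

**Lemma 9:** Let $F$ be a power series with coefficients of absolute value at most $6$ and with $|F(0)|\ge\sigma$. Let $H\ge2$ and $\ell=\log(12H/\sigma)$. For every $\varepsilon>0$, the set
$$\{\beta\in[0,1-1/H]:|F(\beta)|<\varepsilon\}$$
has Lebesgue measure at most $8\varepsilon^{1/(8H\ell)}$.

**Proof:** Put $R=1-1/(2H)$ and $G(z)=F(Rz)/(12H)$. Then $G$ is analytic near the closed unit disc, $|G|\le1$ on that disc, and $0<-\log|G(0)|\le\ell$.

The Poisson–Jensen formula can be written
$$-\log|G(t)|=\int k(t,z)\,\nu(dz).$$
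Here $\nu$ has density $-\log|G|$ with respect to normalized arc length on the unit circle, and it has mass $\log(1/|z|)$ at each interior zero $z$, counted with multiplicity. Its total mass is $-\log|G(0)|$. The nonnegative kernel $k$ is the Poisson kernel when $|z|=1$, and otherwise
$$k(t,z)\log\frac1{|z|}=\log\Big|\frac{1-\bar zt}{t-z}\Big|=\frac12\log\Big(1+\frac{(1-t^2)(1-|z|^2)}{|t-z|^2}\Big).$$

Let $0\le t\le R$. There are three cases.

- If $|z|=1$, then $k\le2/(1-t)\le4H$.
- If $0<1-|z|\le1/(4H)$, then $|t-z|\ge(1-t)/2$. The last displayed expression is at most $8(1-|z|)/(1-t)$, so $k\le16H$.
- If $1-|z|>1/(4H)$, then $\log(1/|z|)>1/(4H)$, so $k\le4H\log(2/|t-z|)$.

In every case $\int_0^Re^{k(t,z)/(8H)}dt\le\max(e^2,4)<8$. Jensen's inequality for the normalized measure $\nu$ now gives
$$\int_0^R|G(t)|^{-1/(8H\ell)}\,dt\le8.$$
Finally, $|F(Rt)|<\varepsilon$ implies $|G(t)|<\varepsilon$, and $R^2\ge1-1/H$. The result follows from Markov's inequality. Q.E.D.

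A union bound over all rules that are relevant at accuracy $\varepsilon$ would fail, because there are too many of them. The point of Lemma 4 is that the number of rules at stage $k$ is fixed by the accuracy at stage $k-1$. We are then free to choose a much finer accuracy at stage $k$.

**Theorem 10:** Assume (i)–(iii). Let $H\ge2$ and $0<\eta<1$, and put
$$B=\max\{100,\ d,\ K,\ |M|,\ |A|,\ H,\ \log(1/\sigma),\ \log(1/\eta)\}.$$
For all $\beta\in(0,1-1/H]$ outside a set of measure at most $\eta$,
$$g_d(\beta)\ge\exp\big(-B^{25\,d!}\big).$$
For these $\beta$ there is an $n\le B^{25\,d!+2}$ such that the optimal rule has level $nK$, successive approximations passes the test at step $n$, and Howard's routine reaches the optimal rule within $n$ iterations.

**Proof:** Put $L_{-1}=0$ and $t_0=B$, and define
$$L_k=B^4t_k\quad(k\ge0),\qquad t_k=B\,(B^4L_{k-1})^k\quad(k\ge1).$$
Then $L_k=B^{e_k}$, where $e_0=5$ and $e_k=5+k(4+e_{k-1})$. Dividing this recursion by $k!$ and summing gives
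$$e_k/k!\le9\sum_{j\ge0}1/j!<25.$$

For $0\le k\le d+1$ let $n_k=\lceil H(L_{k-1}+\log 8H)\rceil$. Since $\beta\le e^{-1/H}$ and $1/(1-\beta)\le H$,
$$8\beta^{n_k}/(1-\beta)\le e^{-L_{k-1}}. \tag{3}$$
For $k\ge1$ we have $n_k\le2BL_{k-1}$, and hence $dn_kK+1\le B^4L_{k-1}$. By (1) and (2), for $0\le k\le d$,
$$|C_k(n_kK)|\le t_k,\qquad|\mathcal F_k(n_kK)|\le t_kB^{t_k+2}\le e^{Bt_k}.$$

Discard every $\beta$ at which $|F(\beta)|<e^{-L_k}$ for some $k\le d$ and some $F\in\mathcal F_k(n_kK)$. In Lemma 9 we have $8H\ell\le16B^2$, so $L_k/(8H\ell)\ge6Bt_k$. The measure discarded for each $k$ is therefore at most
$$8e^{Bt_k}e^{-6Bt_k}\le8e^{-5B}\le\eta/(d+1).$$

For the remaining $\beta$, Lemma 4 and (3) give, by induction on $k$,
$$g_k(\beta)\ge\min\big\{e^{-L_{k-1}}/2,\ e^{-L_k}\big\}=e^{-L_k}.$$
This proves the bound on $g_d$. By (3), Theorem 6 applies with $n=n_{d+1}\le2BL_d\le B^{25\,d!+2}$. Q.E.D.

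Because the dependence on $\eta$ is logarithmic, we obtain a smoothed bound in the sense of Spielman and Teng [22], even for exponentially small perturbations.

**Corollary 11:** Fix $d$. Assume (i)–(iii), and also $|\Delta_i|\le K$ for all $i$. Let $\beta$ be uniformly distributed on an interval of length $\lambda$ contained in $(0,1-1/H]$, where $H\ge2$. Then successive approximations, stopped by the test, finds the optimal rule with probability one. The expected number of arithmetic operations and comparisons is bounded by a polynomial in
$$K,\quad|M|,\quad|A|,\quad H,\quad\log(1/\sigma),\quad\log(1/\lambda).$$
So is the expected number of iterations of Howard's routine.

**Proof:** Computing and testing $Q^1,\dots,Q^n$ takes $O\big(n|M|^2|A|(nK+1)^d(2K+1)^d\big)$ operations. Let $B_0$ be the value of $B$ for $\eta=\lambda$, and apply Theorem 10 with $\eta=\lambda e^{-t}$. The probability that either method needs more than $(B_0+t)^{25\,d!+2}$ iterations is at most $e^{-t}$. Hence each fixed moment of the number of iterations is polynomial in $B_0$. Q.E.D.

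## 5. Additional Remarks

Consider first the inventory model in section 5 of [10], with $d$ products. The state is the vector $x$ of unfilled demands. An order vector $j\le x$ is chosen from a finite subset of $\mathbb N^d$ containing $0$, at an arbitrary joint cost $C_j$. Demand vectors are independent and identically distributed, with finite mean. With unit revenues $v$, the reward is $v\cdot j-C_j-h\cdot(x-j)$. Assumptions (i) and (ii) hold, and (iii) holds if the numbers $(v+h)\cdot j-C_j$ are distinct. Sections 2 and 4 then apply, whether or not capacity exceeds mean demand.

Lemma 7 covers the discounted versions of the two queueing models cited in [10], when service and interarrival times are positive with finite means. In Heyman's on-off control of the M/G/1 queue [12], the law of the increments depends on $x$ only through $\min(x,1)$, and (iii)′ holds if both switching costs are positive. In Yechiali's admission control of the GI/M/1 queue [25], departures during a sojourn are dominated by a Poisson process and converge to it as $x\to\infty$. There (iii)′ holds if the reward for admission is nonzero.

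Next consider a multiclass network. Class $i$ has Poisson arrivals, exponential service of rate $\mu_i$ at a specified single-server station, and holding cost $h_i$. After service, a job of class $i$ joins class $j$ with probability $P_{ij}$ and otherwise leaves. Each job of class $i$, waiting or in service, abandons at rate $\theta_i\ge0$. Preemption and idling are allowed. Put
$$w_i=\mu_i\Big(h_i-\sum_jP_{ij}h_j\Big).$$

**Corollary 12:** Suppose that at each station the numbers $w_i$ are distinct and nonzero. Then, for all but countably many interest rates, the scheduling rule that minimizes expected discounted holding cost is unique and of finite type. If all $\theta_i=0$, the results of sections 2 and 4 apply as well.

**Proof:** Give each station a Poisson clock of rate $\mu=\max_i\mu_i$. When its clock rings, the station idles or selects one of its nonempty classes $i$. In the latter case a service is completed with probability $\mu_i/\mu$. This is the usual uniformization, with the maximum in the optimality equation taken station by station.

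The decision points are the rings and the arrivals, whose total rate we call $\Lambda$. The mode records which event has just occurred, and only one action is available at an arrival. Let $\Delta$ be the jump at a decision point. Then $\delta=h\cdot E\Delta$ equals $-w_i/\mu$ when class $i$ is selected and $0$ when the station idles. So $\delta(s,\cdot)$ is one-to-one.

During a sojourn, each job of class $i$ survives with probability $e^{-\theta_i\tau}>0$. The number of survivors tends to infinity in probability with the queue length, which gives (i)′. Since $e^{\theta_it}x_i(t)$ is a martingale between decision points,
$$Ex_i(t)=x_ie^{-\theta_it}+E\sum_{T_n\le t}\Delta_{n,i}\,e^{-\theta_i(t-T_n)}.$$
Integrating against $e^{-\gamma t}$ gives (ii)′, with
$$\Phi_\gamma=-\sum_i\frac{h_ix_i}{\gamma+\theta_i},\qquad\kappa_\gamma=\frac1\gamma,\qquad u_\gamma=-\sum_i\frac{\gamma h_i}{\gamma+\theta_i}\,E\Delta_i.$$
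Thus $u_\infty=-\delta$, and Theorem 8 applies. Without abandonment, $u_\gamma=-\delta$, and the optimality equation is that of section 2 with $K=1$ and $\beta=\Lambda/(\Lambda+\gamma)$. Q.E.D.

The following example shows that the qualifications in Theorem 5 are needed. There are two queues and no arrivals. The only decision is whether to accept a contract in period $0$. From period $2$ on, a server removes one job per period from queue 1. It spends one period finding that queue empty and then treats queue 2 in the same way. The contract pays:

- $1$ in period $0$;
- $-2$ in period $1$;
- $1$ when queue 1 is found empty;
- $(-1)^{x_2}$ when queue 2 is found empty, where $x_2$ is its initial length.

The parity can be recorded in the mode, so (i)–(iii) hold with $K=1$ and any $h$. The advantage of accepting is
$$1-2\beta+\beta^{x_1+2}+(-1)^{x_2}\beta^{x_1+x_2+3}.$$

For each $n\ge1$, the polynomial $1-2\beta+\beta^{n+2}$ has a root $\beta_n\in(1/2,2/3)$, and these roots are distinct. At $\beta=\beta_n$ and $x_1=n$, the unique optimal action alternates with the parity of $x_2$. Thus there can be infinitely many discount factors at which no optimal rule is of finite type.

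If all payments except the last are deleted, (iii) fails and the alternation occurs for every $\beta$. So (iii) cannot simply be dropped.

In the original example, let $1/2<\beta<1/2+\eta$ with $\eta\le1/6$. The advantage is positive when $2^{x_1}<1/(24\eta)$ and negative for large $x_1$. The level is therefore at least $\log_2(1/(24\eta))$, so the bound in Theorem 10 must grow at least logarithmically in $1/\eta$.

We do not know whether the factorial degree in Theorem 10 can be substantially reduced. The levels are not claimed to stay bounded as $\beta\to1$, and we make no assertion about the average cost criterion.
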